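# Three Items Suffice: Local Maxima in Learning to Select with Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Ustimenko, Vorobev, Gusev and Serdyukov (2019) on local maxima of two smoothed objectives for selecting items from an ordered list. One explicit list of three items has a non-global local maximum for both objectives, whether the position weights are logarithmically convex or logarithmically concave. For geometric weights, one induction excludes such maxima for both objectives. We also make the meaning of "local" precise. The whole theorem holds when it refers to changing the score of one item. When it refers to a small neighborhood, one assertion is false, and our proof gives all the others.

## 1. Introduction

When search results are sorted by price or by date, a search engine can improve the result page only by hiding some of them. Ustimenko et al. (2019) named the task of learning such decisions *learning to select with order* (LSO) and introduced two smooth objectives for it. Their Theorem 1 tells when optimization of these objectives can get stuck. Non-global local maxima exist for strictly logarithmically convex or concave position weights, and do not exist for geometric ones.

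For example, let position $i$ have weight $1/i$, and let items $(d_1,d_2,d_3)$ have relevances $(17,16,36)$. If only $d_3$ is shown, adding either of the other items lowers the quality, while adding both raises it (see Table 1). We show that a list of this kind exists whenever the first three weights are not in geometric progression.

*Table 1.* **A selection that no single change improves**

| Selected list | $d_3$ | $d_1,d_3$ | $d_2,d_3$ | $d_1,d_2,d_3$ |
|---|---|---|---|---|
| Quality | 36 | 35 | 34 | 37 |

**Our contribution** has three parts:

(1) We prove the first part of the theorem by evaluating four selections of one list, see Section 4.1.

(2) We prove the second part from one recursion shared by the two objectives, see Section 4.2.

(3) We determine for which notion of local maximum each assertion is true, see Section 2.3 and Theorem 1.

Sections 4.1 and 4.2 contain the entire proof and rely only on the definitions.

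## 2. Problem Setting

### 2.1. Smoothed Objectives

A list $L=(d_1,\dots,d_n)$ with relevances $r_i\in\mathbb R$ has quality $Q(L)=\sum_i r_iw_i$, where $w_i>0$ are the position weights. For a *selection* $z\in\{0,1\}^n$, we write $Q(z)$ for the quality of the sublist of items with $z_i=1$.

A stochastic selection algorithm gives item $d_i$ a score $f_i$ and keeps it with probability $p_i=1/(1+e^{-f_i})$, independently of the other items. Let $Z$ be the resulting random selection. The objectives $Q_{\rm smooth}$ and $Q^{\rm low}_{\rm smooth}$ of Ustimenko et al. (2019) are, respectively,

$$G_1(p)=\mathbb E\,Q(Z),\qquad G_2(p)=\sum_{i=1}^n r_i\,p_i\,w\Big(1+\sum_{j<i}p_j\Big).$$

As in Section 4.2 of that paper, $G_2$ is defined for a convex differentiable weight function $w$ on $[1,\infty)$ with $w(i)=w_i$. For geometric weights, we take $w(t)=w_1q^{t-1}$ with $q>0$; other extensions are discussed in Section 4.3. Our statements about $G_1$ involve only the numbers $w_i$ and need no convexity.

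By definition, $G_1$ is affine in each coordinate, and $G_1(z)=G_2(z)=Q(z)$ for $z\in\{0,1\}^n$.

### 2.2. Coordinatewise vs Neighborhood Maxima

We admit the scores $\pm\infty$, which represent deterministic decisions, so that $p$ ranges over $[0,1]^n$. This is necessary: $G_1$ is strictly monotone in the score of the last item of non-zero relevance, so it has no maxima at finite scores unless all relevances vanish. The sigmoid is a homeomorphism of $[-\infty,\infty]$ onto $[0,1]$, so we may work with $p$ in place of the scores.

A local maximum of $G$ can be understood in two ways. We call $p\in[0,1]^n$

- a *coordinatewise maximum* if $G(s)\le G(p)$ for all $s\in[0,1]^n$ that differ from $p$ in one coordinate;
- a *neighborhood maximum* if $G(s)\le G(p)$ for all $s\in[0,1]^n$ close enough to $p$.

A maximum is *strict* if the inequality is strict for $s\ne p$. Ustimenko et al. use changes of a single item both when they discuss their theorem (Section 4.3) and when they examine it experimentally (Section 6). We treat both notions.

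Global maximizers need not be unique, since a last item of relevance zero can be kept or dropped. Thus, the claim that there is no local maximum besides the global one means that every local maximum is global.

### 2.3. Analysis

For $G_2$, the choice of the notion matters (see Section 1 of the supplementary material for the proof).

**Proposition 1** *Let $w$ be differentiable, not necessarily convex, with $w_1>w_2$ and $w'(2)<0$. Then, for some list of three items with positive relevances, $G_2$ has a strict neighborhood maximum that is not global.*

For strictly decreasing geometric weights, every convex differentiable extension satisfies $w'(2)\le w_3-w_2<0$. Hence the second part of the theorem is false for neighborhood maxima of $G_2$. This is the only combination of objective and notion that Theorem 1 below omits.

## 3. Related Work

Spirin et al. (2015) found the optimal selection for known relevances by dynamic programming. The theorem considered here is due to Ustimenko et al. (2019), whose objective $G_2$ adapts a bound of Valizadegan et al. (2009). Later, Ustimenko & Prokhorenkova (2020) proposed a globally convergent method for a class of losses that includes an LSO loss.

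The only earlier proof of the theorem that we know of is in Section 2 of the supplement to Ustimenko et al. (2019). We were unable to consult that supplement, so we cannot compare the arguments line by line or exclude an overlap. Our claim to simplicity rests on the proof itself. It uses one list for both signs of logarithmic curvature and one argument for both objectives. It needs neither a small parameter nor a formula for the gradient, and its list has the least possible length.

The idea behind Section 4.2 is classical. It is backward induction (Bellman, 1957), in the form that a policy admitting no one-step improvement is optimal (Howard, 1960). Bhandari & Russo (2019) use this principle to exclude suboptimal local optima of policy gradient objectives. The special role of geometric weights parallels the time consistency of geometric discounting (Strotz, 1955; Lattimore & Hutter, 2011). Passing between the vertices of a cube and a multilinear extension is standard in pseudo-Boolean optimization (Boros & Hammer, 2002).

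## 4. Approach

We prove the theorem of Ustimenko et al. (2019) in the following form.

**Theorem 1** *In the setting of Section 2:*

*1) Let $w_2^2\ne w_1w_3$, as is the case for strictly logarithmically convex or concave weights. Then there are a list of three items and a selection $z$ which, for both $G_1$ and $G_2$, is a strict coordinatewise maximum and a strict neighborhood maximum, but not a global maximum. If $w_1>w_2>w_3$, the relevances are positive.*

*2) Let the weights be geometric. Then, for any list, every coordinatewise maximum of $G_1$ or $G_2$ is global, and so is every neighborhood maximum of $G_1$.*

Dividing the weights by $w_1$, we assume $w_1=1$.

### 4.1. Proof of Part 1

**The list** Put $u=w_2$, $v=w_3$, $\Delta=u^2-v\ne0$, and take

$$(r_1,r_2,r_3)=(2-u^2-v,\;\;2-2v,\;\;2+2u).$$

Here $r_3>0$ always, and $r_1,r_2>0$ if $u,v<1$. Substitution gives

$$\begin{aligned}
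Q(0,0,1)&=r_3,\\
Q(1,0,1)&=r_1+ur_3=r_3+\Delta,\\
Q(0,1,1)&=r_2+ur_3=r_3+2\Delta,\\
Q(1,1,1)&=r_1+ur_2+vr_3=r_3-\Delta.
\end{aligned}$$

Let $z$ be the better of $(0,0,1)$ and $(1,0,1)$. For either sign of $\Delta$, reversing the first decision of $z$ loses $|\Delta|$, reversing the second loses $2|\Delta|$, and reversing both *gains* $|\Delta|$. Reversing the third loses $r_3$ or $ur_3$. So $z$ is not a global maximum, while each of the three adjacent vertices $z^{(1)},z^{(2)},z^{(3)}$ of the cube is worse than $z$ by at least some $c>0$.

**From the vertices to the cube** Both objectives are convex on each of the three edges at $z$. Indeed, $G_1$ is affine there. In

$$G_2(p)=r_1p_1+r_2p_2\,w(1+p_1)+r_3p_3\,w(1+p_1+p_2),$$

the first two terms are affine on these edges because $z_2=0$, and the last is convex because $r_3>0$. Hence, for $G\in\{G_1,G_2\}$ and $i=1,2,3$,

$$G\big(z+t(z^{(i)}-z)\big)\le G(z)-ct,\qquad 0\le t\le1.$$

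Thus $z$ is a strict coordinatewise maximum, and the derivative of $G$ at $z$ along each edge is at most $-c$. Every $p\in[0,1]^3$ satisfies $p-z=\sum_i|p_i-z_i|\,(z^{(i)}-z)$, so differentiability gives

$$G(p)\le G(z)-c\,\|p-z\|_1+o(\|p-z\|_1).$$

Therefore $z$ is also a strict neighborhood maximum. ∎

### 4.2. Proof of Part 2

Put $\varphi(t)=1-t+qt$ if $G=G_1$, and $\varphi(t)=q^t$ if $G=G_2$. In both cases, $\varphi>0$ on $[0,1]$ and

$$G(p)=\sum_{i=1}^n r_ip_i\prod_{j<i}\varphi(p_j)=r_1p_1+\varphi(p_1)\,H(p'),\tag{1}$$

where $p'=(p_2,\dots,p_n)$ and $H$ is the same objective for the list $(d_2,\dots,d_n)$. For $G_2$, this is the definition. For $G_1$, it follows from $Q(Z)=\sum_i r_iZ_i\prod_{j<i}q^{Z_j}$ by independence.

We use induction on $n$, the empty list being trivial. Let $p$ be a coordinatewise maximum of $G$. Since $\varphi(p_1)>0$, Equation 1 shows that $p'$ is a coordinatewise maximum of $H$, and hence a global one. So, for every $s=(s_1,s')\in[0,1]^n$,

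$$G(s_1,s')\le G(s_1,p')\le G(p_1,p').$$

The first inequality uses $\varphi(s_1)>0$, and the second changes only one coordinate of $p$. Thus $p$ is a global maximum.

Finally, $G_1$ is affine in each coordinate, so each of its neighborhood maxima is a coordinatewise maximum. ∎

### 4.3. Consequences

**Length of the list** Part 1 cannot be proved with fewer than three items. On a shorter list, $G_1$ involves only $w_1$ and $w_2$. Any two positive numbers begin a geometric progression, so Part 2 applies.

**Arbitrary weights** Placing the three items further down the list turns the theorem into a characterization (see Section 2 of the supplementary material).

**Corollary 1** *Under either notion of local maximum, positive weights are geometric if and only if, for every list, all local maxima of $G_1$ are global.*

**Other extensions of geometric weights** For non-negative relevances, Part 2 does not depend on the exponential formula for $w$ (see Section 3 of the supplementary material, which also shows that strictness cannot be dropped).

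**Proposition 2** *Let $w$ be a positive strictly convex extension of geometric weights, and let all $r_i\ge0$. Then every coordinatewise maximum of $G_2$ is global.*

## 5. Conclusions

The theorem on local maxima in LSO reduces to two facts. If $w_2^2\ne w_1w_3$, there is a list of three items on which two changes are harmful separately and useful together. If the weights are geometric, a decision on the first item only multiplies the value of the remaining list by a positive factor. Each fact applies to both objectives at once.

## Supplementary Material

Nothing below is used in the proof of Theorem 1.

### 1. Proof of Proposition 1

Put $\lambda=-w'(2)>0$, choose $\lambda/w_1<a<b<\lambda/w_2$, and take the relevances $(a,b,1)$. The gradient

$$\nabla G_2(1,0,1)=(aw_1-\lambda,\;bw_2-\lambda,\;w_2)$$

has signs $(+,-,+)$, so $(1,0,1)$ is a strict neighborhood maximum on the cube. However, $G_2(0,1,1)-G_2(1,0,1)=(b-a)w_1>0$. ∎

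### 2. Proof of Corollary 1

Part 2 of Theorem 1 covers geometric weights. Otherwise, $w_{k+1}^2\ne w_kw_{k+2}$ for some $k$. Take the three items and the selection $z$ that Part 1 gives for the weights $(w_k,w_{k+1},w_{k+2})$, and put $k-1$ new items before them.

For $j<k$, the derivative $\partial G_1/\partial p_j$ is the sum of two terms. One is $r_j$ times a factor of at least $\min_{i\le j}w_i>0$. The other is bounded on the cube and involves only the relevances after $r_j$. Choose $r_{k-1},\dots,r_1$, in this order, so large that all these derivatives are positive on the cube.

Raising $p_1,\dots,p_{k-1}$ to $1$ then never decreases $G_1$. On the resulting face, $G_1$ is a constant plus the objective of the three items. Hence $(1,\dots,1,z)$ is a local maximum in both senses and is not global. ∎

### 3. Proof of Proposition 2

If all relevances vanish, there is nothing to prove. Otherwise, delete the trailing items of relevance zero, which do not affect the objectives, so that $r_n>0$.

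Let $p$ be a coordinatewise maximum of $G_2$. Then $p_n=1$, so $G_2$ is strictly convex along each of the other coordinate lines through $p$. Hence $p$ is a vertex, and it is no worse than the adjacent vertices. It is therefore a coordinatewise maximum of $G_1$ and, by Theorem 1, a best vertex. Since $G_2$ is convex in each coordinate, it attains its maximum at a vertex, so $p$ is global. ∎

To see that strictness is needed, let $w_i=q^{i-1}$ with $0<q<1$, and let $w$ be a convex differentiable extension that is affine on $[1,2]$. Having no corner at $2$, it is not affine on $[2,3]$. Thus $w(5/2)<(q+q^2)/2=q\,w(3/2)$, and

$$b:=1-\frac{w(5/2)}{w(3/2)}>1-q.$$

For the relevances $(1-q,\,b,\,1)$, we have $G_2(t,0,1)=1$ for all $t\in[0,1]$ and $G_2(\tfrac12,1,1)=1$. Since $G_2$ is convex in $p_2$ and increasing in $p_3$, the point $(\tfrac12,0,1)$ is a coordinatewise maximum. It is not global, because $G_2(0,1,1)=b+q>1$.
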